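# About the clock in Gaussian schemes: a sharp threshold for the equivalence of discrete and continuous time

Claude

*Autonomous unpublished manuscript*

We consider regression schemes in which levels are chosen sequentially in $[0,1]^d$, the regression function lies in a Hölder ball of order $s$, and the errors form a Gaussian martingale whose deterministic variance function, the *clock*, may jump. For $s>d/2$, a clock with jumps at most $\Delta\in[1,n]$ can reproduce every sequential experiment of length $n$, within any fixed error in total variation, using an extra time of order $\Delta^{2s/(2s-d)}$ times a power of $\log n$. Smooth cumulative costs change by at most the same order. Clocks of length $n$ with jumps $O(n^\alpha)$, $\alpha\geq0$, are asymptotically equivalent in Le Cam's sense, uniformly over designs, if $\alpha<(2s-d)(4s+d)/(4s(2s+d))$. Both exponents are sharp. For $s>d/2$ the equivalence extends to regular non-Gaussian responses observed one at a time.

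asymptotic equivalence * cost * deficiency * Gaussian martingale * sequential design * stochastic approximation

## 1. Introduction

Since Robbins and Monro (1951), sequentially designed regression experiments have been studied in both discrete and continuous time. Le Breton (1994) put the two settings into one linear model, driven by a Gaussian martingale whose variance function may jump. Under a summability condition on the relative jumps, he showed that the estimates and costs of Robbins–Monro procedures obey limit laws of the kind found in discrete time by Lai and Robbins (1979). For these procedures, then, the way in which time is cut does not matter. We ask whether this holds for *every* procedure and every statistical purpose, and how large the jumps may be before it fails.

A *clock* is a deterministic càdlàg nondecreasing function $V$ on $[0,1]$ with $V_0=0$. Its *length* is $V_1$. The associated Gaussian scheme is

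$$\mathrm dY_t=f(X_t)\,\mathrm dV_t+\mathrm dm_t,\qquad Y_0=0,\tag{1}$$

where $m$ is a Gaussian martingale with $Em_t^2=V_t$. A *design* $X$ takes values in $[0,1]^d$ and is predictable with respect to $Y$ and an independent randomizer available at time zero. The law $P_f^X$ of the data is defined by the density $\exp(\int f(X)\,\mathrm dY-\frac12\int f(X)^2\,\mathrm dV)$ with respect to the law $P_0$ under which $Y=m$. The clock $V_t=nt$ gives the *Wiener scheme* of length $n$. A jump of size $\Delta$ corresponds to a cohort of $\Delta$ subjects treated at one level.

The unknown function belongs to $\mathscr F=\{f:\|f\|_s\leq L\}$. Here $\|f\|_s$ is the sum of the uniform norms of the derivatives of order at most $k=\lceil s\rceil-1$ and of the Hölder constants, with exponent $s-k$, of those of order $k$. The *cost* of a design for a loss $g$ is $\int g(X)\,\mathrm dV$. Examples are $g(x)=|x-\theta|^2$, with $\theta$ a root of $f$, and $g=\max f-f$.

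A scheme $\mathscr A$ *imitates* a scheme $\mathscr B$ with error $\varepsilon$ if, for every design in $\mathscr B$, there are a design in $\mathscr A$ and a Markov kernel, neither depending on $f$, which reproduce the law of its data within total variation distance $\varepsilon$ for all $f\in\mathscr F$. Let $\delta(\mathscr A,\mathscr B)\in[0,1]$ be the infimum of these $\varepsilon$. This is Le Cam's deficiency with the design left free, and it satisfies the triangle inequality. When it tends to zero in both directions, the two schemes have asymptotically the same risk functions in every decision problem with bounded loss. We identify a clock with its scheme, and put

$$b=\frac d{2s+d},\qquad \kappa=1-\frac b2,\qquad \alpha^*=\kappa\Big(1-\frac d{2s}\Big)=\frac{(2s-d)(4s+d)}{4s(2s+d)}.$$

Our results are as follows.

- For $s>d/2$, the price of jumps of size $\Delta$ is additive and depends on the length only through logarithms. It is $\Delta^{2s/(2s-d)}$ in time, and at most the same order in cost (Theorem 1).
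- With jumps $n^\alpha$, $\alpha\geq0$, no extra time is needed if $\alpha<\alpha^*$. If $\alpha>\alpha^*$, the deficiency with respect to the Wiener scheme tends to one (Theorem 2).
- For $s>d/2$, $n$ sequentially designed responses from a regular family, such as quantal responses, are equivalent to the Wiener scheme of the same length (Theorem 3).

For designs which do not react to the data, equivalence with white noise was proved by Brown and Low (1996), Grama and Nussbaum (2002) and Reiß (2008). For adaptive designs, the limit experiments known to us are local and parametric; see Hirano and Porter (2023) and the work on bandits reviewed there. Here the approximation is global, nonparametric and uniform over all designs.

The difficulty is that a design in continuous time may leave a level at any moment. One can keep a spare observation at every point of a fine grid, but an accurate grid has at least about $n^{d/(2s)}$ points, and too much is wasted. We use instead a Gaussian vector which lends observations at any level, is repaid, and recovers its law. Keeping a Gaussian law invariant by online choices is an idea of Liu, Sah and Sawhney (2021) in discrepancy theory. Repeated halving is used by Dwivedi and Mackey (2024) to compress samples, and nearly positive signed kernels by Lou, Bresler and Pananjady (2024) to compare experiments. Our construction keeps a whole exponential family invariant by a rule which does not know the parameter.

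Section 2 contains this construction and the other tools. The theorems are stated and proved in Section 3.

## 2. Preliminaries and auxiliary results

Constants $C$ depend only on $s,d,L$ and on the constants in the stated assumptions. A probability or an error is *negligible* if it is at most $n^{-10}$, where $n\geq2$.

A *block* of length $\ell$ at level $x$ is an observation whose conditional law given the past is $\mathrm N(\ell f(x),\ell)$. A clock consisting of finitely many jumps is a list of blocks with prescribed lengths. By adding an independent Brownian bridge, a block can be turned into a Brownian path with drift $f(x)$ and duration $\ell$.

Cut $[0,1]^d$ into $2^{jd}$ dyadic cubes, and place in the interior of each a scaled copy of a fixed tensor grid with $\lceil s\rceil^d$ points. Let $\mathscr X_j$ be the set of these nodes, and let $I_jg=\sum_{z\in\mathscr X_j}g(z)L_{j,z}$ be the piecewise polynomial Lagrange interpolant. By scaling and Taylor's formula,

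$$\sum_z|L_{j,z}(x)|\leq C,\qquad \|g-I_jg\|_\infty\leq C2^{-js}\|g\|_s.\tag{2}$$

We use two classical facts. The set $\mathscr F$ has a uniform $\epsilon$-net with at most $\exp(C\epsilon^{-d/s})$ elements (Kolmogorov and Tikhomirov, 1959). Also (Hörmander, 1976, Appendix A),

$$\|g^2\|_s\leq C\|g\|_\infty\|g\|_s.\tag{3}$$

We begin with very short blocks.

**Lemma 1.** *Let $J\geq C\log n$. Any list of blocks with lengths at most $1/\#\mathscr X_J$ and total length $n'\geq n+1$ imitates any clock of length $n$ with negligible error, using only levels in $\mathscr X_J$. If $\|g\|_s\leq1$, the two costs differ by at most $n'-n+1$, except with negligible probability.*

**Proof.** Let $X$ be a design for a clock $V$ of length $n$. Simple predictable processes are dense in $L^1(P_0\otimes\mathrm dV)$, and the densities of the $P_f^X$ are bounded in $L^2(P_0)$ uniformly in $f$. Approximate $X$ by a simple process and round to the nearest node. This gives an $\mathscr X_J$-valued design $X^\circ$, constant on the intervals $]t_{i-1},t_i]$ of a finite deterministic partition, with

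$$\sup_fE_f^X\int|X-X^\circ|^{s\wedge1}\,\mathrm dV\leq Cn2^{-J(s\wedge1)}.$$

The Kullback information of $P_f^X$ with respect to $P_f^{X^\circ}$ is $\frac12E_f^X\int(f(X)-f(X^\circ))^2\,\mathrm dV$. By the inequalities of Pinsker and Markov, replacing $X$ by $X^\circ$ causes a negligible error and changes the cost by at most one, except with negligible probability.

Keep at each node a stock of unused Brownian path, initially empty. When $X^\circ$ selects $x$ on $]t_{i-1},t_i]$, take blocks at $x$ until the stock there has duration at least $V_{t_i}-V_{t_{i-1}}$. Deliver that much of it, read at the times $V_t-V_{t_{i-1}}$. The durations of the stocks depend only on the randomizer and on what has been delivered. Given these, the stocks are independent Brownian paths with the correct drifts, so the output has law $P_f^{X^\circ}$. After a delivery each stock is shorter than the longest block. The stocks thus total at most one, and the blocks do not run out. Any blocks left over are spent at an arbitrary node. The undelivered time is $n'-n$, which gives the bound on the costs. □

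The next inequality is of a known type (Kabanov, Liptser and Shiryaev, 1986). The squared Hellinger distance is $\int(\sqrt p-\sqrt{p'})^2$.

**Lemma 2.** *Let $P,P'$ be two laws of a finite random sequence, and let $H_i$ be the Hellinger distance between their conditional laws for the $i$th term given the same past. Their total variation distance is at most $3(E_P\sum H_i^2)^{1/2}$.*

**Proof.** Let $\Lambda_i$, $i\leq M$, be the likelihood ratios of $P'$ to $P$. Let $T$ be the first $i$ with $\Lambda_i>4$, or $M$ if there is none. Under $P$,

$$E(1-\Lambda_T^{1/2})^2\leq2(1-E\Lambda_T^{1/2})=E\sum_{i\leq T}\Lambda_{i-1}^{1/2}H_i^2\leq2E\sum_iH_i^2.$$

The distance equals $E(1-\Lambda_M)^+$, and $(1-\Lambda_M)^+\leq2|1-\Lambda_T^{1/2}|$. □

We now predict $f$ along an arbitrary design. The proof combines nets at all scales with the defensive forecasting of Vovk, Takemura and Shafer (2005).

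**Lemma 3.** *Let $f$ belong to a known set $\mathscr F_0\subset\mathscr F$ of uniform diameter at most $\omega$. At step $i\leq M$ a level $x_i$ is announced, a prediction $u_i$ is made, and a variable $\xi_i\in[-1,1]$ is observed. Put $e_i=f(x_i)-u_i$. Suppose that, conditionally on the past and on $x_i,u_i$,*

$$e_iE\xi_i\geq c_0\eta e_i^2,\qquad E\xi_i^2\leq\eta/c_0,$$

*where $0<c_0\leq1$ and $M\eta\geq1$. Then there is a prediction rule with $|u_i|\leq L$, $|e_i|\leq\omega$ and*

$$\eta E\sum e_i^2\leq C(M\eta)^b.$$

*If $s>d/2$, the same rule satisfies $\eta E\sum e_i^4\leq C\omega^{2-d/s}$.*

**Proof.** For $k\geq1$ let $\epsilon_k=2^{-k}$, and take an $\epsilon_k$-net $\mathscr N_k\subset\mathscr F_0$ with $\log\#\mathscr N_k\leq C\epsilon_k^{-d/s}$. Put $\psi_k(z)=\operatorname{sgn}(z)\min\{\epsilon_k,(|z|-\epsilon_k)^+\}$, and $w_0(k,g)=2^{-k}/\#\mathscr N_k$ for $g\in\mathscr N_k$. Let $u_i$ be the smallest solution, between the infimum and the supremum of $g(x_i)$ over $\mathscr F_0$, of

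$$\sum_{k,g}w_{i-1}(k,g)\,\psi_k(g(x_i)-u)=0.$$

It exists by continuity. Set $w_i(k,g)=w_{i-1}(k,g)[1+\frac12c_0^2\psi_k(g(x_i)-u_i)\xi_i]$. The weights stay positive and their sum stays equal to one.

Take $g\in\mathscr N_k$ within $\epsilon_k$ of $f$, and write $\psi=\psi_k(g(x_i)-u_i)$. If $\psi\neq0$, then $e_i$ has the sign of $\psi$ and $|e_i|\geq|\psi|$. Since $\log(1+z)\geq z-z^2$ for $|z|\leq\frac12$, the increment of $\log w_i(k,g)$ has conditional mean at least $c_0^3\eta\psi^2/4$. Moreover $|\psi|=\epsilon_k$ when $|e_i|\geq3\epsilon_k$, and $w_M(k,g)\leq1$. It follows that

$$\eta E\,\#\{i:|e_i|\geq\epsilon\}\leq C\epsilon^{-2-d/s},\qquad0<\epsilon\leq2L.$$

The left side is also at most $M\eta$. Integrate these bounds over $]0,\omega]$ against $2\epsilon\,\mathrm d\epsilon$ and $4\epsilon^3\,\mathrm d\epsilon$. □

Lemma 3 applies to blocks $y_i$ of length $\eta\leq1$, with $\xi_i$ equal to $y_i-\eta u_i$ clipped to $[-1,1]$. Indeed, the mean of a clipped $\mathrm N(\mu,\eta)$ variable is odd in $\mu$. Its derivative $P(|\mathrm N(\mu,\eta)|<1)$ is bounded below for $|\mu|\leq2L\eta$.

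As a consequence, a time $o(n^\kappa)$ has no statistical value. For independent observations, results of this kind go back to Le Cam (1974); see also Low and Zhou (2007).

**Proposition 1.** *Let $\eta\leq1$, $M\eta\geq1$ and $0\leq p<1$. Then $M$ blocks of length $(1-p)\eta$ imitate $M$ blocks of length $\eta$ with error at most $Cp(M\eta)^{b/2}$.*

**Proof.** Compute $u_i$ from the previous answers by Lemma 3, with $\mathscr F_0=\mathscr F$. Answer a request at $x_i$ by the available block at $x_i$ plus an independent $\mathrm N(p\eta u_i,p\eta)$ variable. The answer has law $\mathrm N(\eta f(x_i)-p\eta e_i,\eta)$, so $H_i^2\leq p^2\eta e_i^2/4$. Apply Lemmas 2 and 3 under the law to be imitated. □

We turn to the main construction. Assume $s>d/2$ and fix $0\leq j_0\leq J$. For $j_0\leq j\leq J$ and $z\in\mathscr X_j$ put

$$\phi_{j,z}(x)=\frac{L_{j,z}(x)}{C_1(j-j_0+1)},\qquad c_{j,z}(g)=C_1(j-j_0+1)(g-I_{j-1}g)(z),$$

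where $I_{j_0-1}$ is read as zero. For a suitable constant $C_1\geq1$, the identity $I_jI_{j-1}=I_{j-1}$ and (2) give

$$|\phi(x)|\leq1,\qquad g(x)=\langle c(g),\phi(x)\rangle\qquad(x\in\mathscr X_J),\tag{4}$$

$$\sum_{j>j_0}\sum_zc_{j,z}(g)^2\leq C2^{-j_0(2s-d)}\|g\|_s^2.\tag{5}$$

In this construction the regression function is called $h$; it will be a centred and rescaled version of $f$. Put $\vartheta=(c(h),-c(h^2)/2)$. The *record* of an observation $y$ of length $\ell$ at $x\in\mathscr X_J$ is the vector $\zeta=(y\phi(x),\ell\phi(x))$. By (4), its likelihood ratio with respect to $h=0$ is $e^{\langle\vartheta,\zeta\rangle}$.

We write convolutions of measures as products, $1$ for the unit mass at zero, and $\|\cdot\|$ for the variation norm. For a measure $G$ let $G^h(\mathrm dz)=e^{\langle\vartheta,z\rangle}G(\mathrm dz)$. This operation preserves convolutions. If $A$ is the law of a record under $h=0$, then $A^h$ is its law under $h$. For a Gaussian law $\Gamma$, let $\Gamma_h$ be $\Gamma^h$ normalized to mass one; it has the same covariance as $\Gamma$. Given $\sigma>0$, let $\rho=\mathrm N(0,\sigma^2I)$. A *reservoir* is a vector $Z=(Z^{(1)},Z^{(2)})$ with law

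$$\rho_h=\mathrm N(\sigma^2\vartheta,\sigma^2I).$$

A block can be *withdrawn* from a vector $Z\sim\Gamma_h$ without knowing $h$. Let $A$ be the law of the record of the block under $h=0$, and suppose that the covariance of $\Gamma$ exceeds $\ell I$. Then $\Gamma=A\Gamma'$ with $\Gamma'$ Gaussian. Consider independent $y\sim\mathrm N(\ell h(x),\ell)$ and $Z'\sim\Gamma'_h$. Their joint likelihood ratio is proportional to $e^{\langle\vartheta,Z'+\zeta\rangle}$, so the sum $Z'+\zeta\sim\Gamma_h$ is sufficient. We therefore draw $(y,Z')$ from its conditional law given that this sum equals $Z$. The result is a correct block and an independent remainder with law $\Gamma'_h$.

The rule for repayment comes from an approximate division. Fix an integer $q\geq2$, and call a finite positive measure $G$ *small* if

$$\big|\,\|G\|-1\big|+\int\big(e^{2q^2|z|^2/\sigma^2}-1\big)^{1/2}G(\mathrm dz)\leq\tfrac15.$$

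**Lemma 4.** *Let $\Gamma$ be Gaussian with covariance at least $\sigma^2I/2$, and let $G_0,G_1$ be finite positive measures. There is a function $\lambda$ with values in $[0,1]$, not depending on $h$, with the following property. Whenever $G_0^h$ and $G_1^h$ are small, all finite signed measures $U,U'$ satisfy*

$$\|U(\lambda\cdot\Gamma_h)-U'\Gamma_h\|\leq2^{-q}(\|U\|+\|U'\|)+\|UG_1^h-2U'G_0^h\|.\tag{6}$$

*Here $\lambda\cdot\Gamma_h$ has density $\lambda$ with respect to $\Gamma_h$.*

**Proof.** Put $R=\sum_{j=0}^{q-1}(1-G_0)^j\Gamma$. Let $\lambda^*$ be the density of $\frac12G_1R$ with respect to $\Gamma$, and let $\lambda$ be $\lambda^*$ clipped to $[0,1]$. Replacing $(G_0,G_1,\Gamma)$ by $(G_0^h,G_1^h,\Gamma_h)$ multiplies $G_1R$ and $\Gamma$ by the same function, so it does not change $\lambda^*$. We make this replacement and drop $h$ from the notation.

Write $\Gamma=\Gamma_*^q$, where $\Gamma_*$ is Gaussian with covariance at least $\sigma^2I/(2q)$. For a standard normal $\xi$, the hypercontractive inequality of Nelson (1973) gives

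$$\|e^{t\xi-t^2/2}-1\|_{L^q}\leq(e^{(q-1)t^2}-1)^{1/2}.$$

A translation of $\Gamma_*$ by $z$ corresponds to $t^2\leq2q|z|^2/\sigma^2$. By Minkowski's inequality, if $G$ is small, the density of $(G-1)\Gamma_*$ with respect to $\Gamma_*$ has $L^q$ norm at most $1/5$.

Take $j\leq q$ small measures $G^{(i)}$, with corresponding densities $r_i$, and independent $\xi_1,\dots,\xi_q\sim\Gamma_*$. The density of $\prod_{i\leq j}(G^{(i)}-1)\,\Gamma$ with respect to $\Gamma$ is

$$E\Big[\prod_{i\leq j}r_i(\xi_i)\,\Big|\,\xi_1+\dots+\xi_q\Big].$$

Its $L^q$ norm is at most $5^{-j}$. Hence $\|R\|\leq5/4$ and $\|(1-G_0)^q\Gamma\|\leq5^{-q}$. Writing $G_1=1+(G_1-1)$, we also get $\|2\lambda^*-1\|_{L^q(\Gamma)}\leq2\sum_{j\geq1}5^{-j}=\frac12$. Therefore

$$\int|\lambda-\lambda^*|\,\mathrm d\Gamma\leq\int|2\lambda^*-1|^q\,\mathrm d\Gamma\leq2^{-q}.$$

Finally $G_0R=\Gamma-(1-G_0)^q\Gamma$, so that

$$U(\lambda^*\cdot\Gamma)-U'\Gamma=-U'(1-G_0)^q\Gamma+\tfrac12(UG_1-2U'G_0)R.$$

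This proves (6). □

If the conditional law of a vector is within $\epsilon$ of $\rho_h$, a maximal coupling provides a kernel which makes this law exactly $\rho_h$ and moves the vector with probability at most $\epsilon$. We call such a kernel a *correction*. Corrections depend on $h$ and are used only in the analysis. A procedure agrees with its corrected version until some correction moves its argument.

**Proposition 2.** *Let $|h|\leq1$ and $\sigma=C_0q$, with $C_0$ a large absolute constant. Suppose that we have a reservoir and a list of blocks with lengths $2\ell_1,\dots,2\ell_M\leq2$. There is a rule, not depending on $h$, which answers successive requests for blocks with lengths $\ell_1,\ell_1,\dots,\ell_M,\ell_M$ at levels in $\mathscr X_J$, and itself uses only such levels. Requests may depend on earlier answers and on independent randomness. The following assertions hold:*

(i) *After corrections, which move some argument with probability at most $4M2^{-q}$, the answers have exactly the conditional laws of the requested blocks.*

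(ii) *For each $g$, the costs of the requested blocks and of the blocks used differ by at most $3\sigma\sqrt q\,|c(g)|$, except with probability $4(M+1)2^{-q}$.*

**Proof.** Suppose that, given the past of the requester, the reservoir has law $\rho_h$. Answer the next two requests, of length $\ell$ at levels $x_1$ and then $x_2$, by withdrawal. Let $A$ and $B$ be the laws of the two records under $h=0$. Given the requester's past, now including both answers, the remainder $Z$ has law $\Gamma_h$, where $AB\Gamma=\rho$. Its covariance is at least $(\sigma^2-2)I\geq\sigma^2I/2$.

Take $\lambda$ from Lemma 4 with $G_0=(A+B)/2$ and $G_1=B$. Under $h$ each record has norm at most $2+|\xi|$, with $\xi$ standard normal, so $G_0^h$ and $G_1^h$ are small if $C_0$ is large. Spend the available block of length $2\ell$ at $x_1$ with probability $\lambda(Z)$, and at $x_2$ otherwise. Add its record to $Z$. The new vector has law

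$$(B^h)^2\Gamma_h+U(\lambda\cdot\Gamma_h),\qquad U=(A^h)^2-(B^h)^2.$$

With $U'=A^hB^h-(B^h)^2$ we have $UG_1^h=2U'G_0^h$. By (6), this law is within $4\cdot2^{-q}$ of $A^hB^h\Gamma_h=\rho_h$. A correction restores the induction hypothesis, and (i) follows.

If no correction moves its argument, the change in the reservoir is the sum of the records added minus the sum of those withdrawn. By (4), the difference of the costs is then

$$\langle c(g),Z^{(2)}_{\rm final}-Z^{(2)}_{\rm initial}\rangle.\tag{7}$$

In the corrected procedure both the initial and the final reservoir have law $\rho_h$. The Gaussian tail bound, applied to each, gives (ii). □

A reservoir carries Gaussian information about $h^2$ as well as about $h$. At a given level, this information can be produced by rejection sampling.

**Lemma 5.** *Let $\Sigma\geq1$ and $\Sigma v^2\leq1$. From $q$ independent Brownian paths with unknown drift $v$ and duration $3\Sigma$, one can produce a vector whose law is within $(4/5)^q+2e^{-\Sigma/8}$ of $\mathrm N(\Sigma(v,-v^2/2),\Sigma I_2)$.*

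**Proof.** Let $\varphi_t$ be the $\mathrm N(0,t)$ density. For each path, draw $t$ from $\mathrm N(2\Sigma,\Sigma)$ conditioned on $[\Sigma,3\Sigma]$, and read the value $y$ of the path at time $t$. Accept with probability $\varphi_\Sigma(y)/(\sqrt3\,\varphi_t(y))\leq1$. An accepted pair has density proportional to

$$e^{vy-v^2t/2}\varphi_\Sigma(y)\varphi_\Sigma(t-2\Sigma)1_{[\Sigma,3\Sigma]}(t).$$

Thus $(y,t-2\Sigma)$ has the required law, conditioned on an event of probability at least $1-2e^{-\Sigma/8}$. Each attempt succeeds with probability at least $e^{-\Sigma v^2}/\sqrt3>1/5$. Return the first accepted vector. □

The last lemma is needed only for non-Gaussian responses. Let $(Q_u)_{|u|\leq L}$ be laws on a standard Borel space, with positive jointly measurable densities $p_u$. We use the following condition.

**(R)** *There are jointly measurable scores $S_u$ with $E_uS_u=0$, $E_uS_u^2=1$ and $\sup_uE_u|S_u|^k<\infty$ for every $k$, such that*

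$$\int\big(\sqrt{p_v}-\sqrt{p_u}-\tfrac12(v-u)S_u\sqrt{p_u}\big)^2\leq C(v-u)^4.$$

*There is also a bounded statistic $T$ with $E_vT-E_uT\geq(v-u)/C$ for $v>u$.*

The parameter is thus measured on the scale of unit Fisher information. An example is a quantal response with success probability $(1+\sin u)/2$, where $L<\pi/2$.

Let $\nu$ be the law of $S_u$ under $Q_u$. Following Skorokhod, draw $(a_-,a_+)$ equal to $(0,0)$ with probability $\nu\{0\}$, and otherwise according to

$$(a_+-a_-)\,\nu(\mathrm da_-)\,\nu(\mathrm da_+)/E_uS_u^+,\qquad a_-<0<a_+.$$

Let $Y$ be an independent Brownian motion with drift $v$, and let $\tau$ be the exit time of $Y_t-ut$ from $]a_-,a_+[$. We call $(a_-,a_+,(Y_t)_{t\leq\tau})$ a *$u$-piece with drift $v$*. If $v=u$, then $Y_\tau-u\tau$ has law $\nu$ and $E\tau=1$. Skorokhod embedding of scores was used for the comparison of experiments by Grama and Neumann (2006).

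**Lemma 6.** *Assume* (R). *The following assertions hold uniformly in $|u|,|v|\leq L$:*

(i) *All moments of $\tau$ and of $\sup_{t\leq\tau}|Y_t|$ are bounded, and $|E\tau-1|\leq C|v-u|$.*

(ii) *There are two kernels, depending only on $u$, which produce a piece from a response and a response from a piece. Apply the first to a response with law $Q_v$, and the second to a $u$-piece with drift $v$. The two resulting laws of the pair (response, piece) have squared Hellinger distance at most $C(v-u)^4$.*

**Proof.** Since $2E_uS_u^+\geq(E_uS_u^4)^{-1/2}$, the width $w=a_+-a_-$ has bounded moments. Whatever the drift, $P(\tau>kw^2\mid a_-,a_+)\leq2^{-k}$. This gives the moment bounds.

Put $e=v-u$ and $B=Y_\tau-u\tau$. The likelihood ratio of the piece with respect to drift $u$ is $\Lambda_e=\exp(eB-e^2\tau/2)$. The second derivative of $\Lambda_e^{1/2}$ in $e$ is $[(B-e\tau)^2/4-\tau/2]\Lambda_e^{1/2}$, which is bounded in $L^2$ by the moment bounds. Hence

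$$\|\Lambda_e^{1/2}-1-eB/2\|_2\leq Ce^2.\tag{8}$$

Also $|E\tau-1|\leq\|\Lambda_e^{1/2}-1\|_2\,\|\tau(\Lambda_e^{1/2}+1)\|_2\leq C|e|$, which completes (i).

Couple a response $y\sim Q_u$ and a piece with drift $u$ so that $S_u(y)=B$, and take the two conditional laws as kernels. With respect to this coupling, the laws in (ii) have densities $p_v(y)/p_u(y)$ and $\Lambda_e$. Compare their square roots using (R) and (8). □

## 3. Main results

The first theorem bounds the price of jumps, in time and in cost.

**Theorem 1.** *Let $s>d/2$, $n\geq2$, $1\leq\Delta\leq n$ and $1/n\leq\varepsilon\leq1$. Suppose that*

$$r\geq C\,\Delta^{2s/(2s-d)}\,\varepsilon^{-2d/(2s-d)}\,(\log n)^{4+3d/(2s-d)},\tag{9}$$

*where $C=C(s,d,L)$ is large enough. Let $V$ be any clock of length $n$, and $V'$ any clock of length $n+r$ with jumps at most $\Delta$. Then the following assertions hold:*

(i) *$V'$ imitates $V$ with error $\varepsilon$.*

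(ii) *The design $X'$ which imitates $X$ can be chosen so that, for every $f\in\mathscr F$ and every $g$ with $\|g\|_s\leq1$,*

$$\Big|\int g(X')\,\mathrm dV'-\int g(X)\,\mathrm dV\Big|\leq2r$$

*with probability at least $1-\varepsilon$. Here $X$ is evaluated on the output of the imitation.*

**Proof.** Hold each level until $V'$ has increased by at least $\Delta$. This turns $V'$ into a deterministic list of blocks with lengths in $[\Delta,2\Delta]$, leaving a remainder shorter than $\Delta$.

*Parameters.* Let $\sigma=C_0q$ and $\Sigma=C_1^2\sigma^2$. Let $j_0$ be the least integer with

$$2^{j_0(2s-d)}\geq C_2\Delta q^3\varepsilon^{-2},\tag{10}$$

where $C_2$ is large, and put $W=\#\mathscr X_{j_0}$. Take the least $J\geq j_0$ allowed in Lemma 1, and the least $K$ with $2^{1-K}\Delta\leq1/\#\mathscr X_J$. Then $W$ and $2^K$ are at most $(nq)^C$, with $C$ independent of $q$. We can therefore choose $q=\lceil C_3\log n\rceil$ so that $K\leq q$ and all the errors below which are exponentially small in $q$ have a negligible sum. By (9) and (10), $r$ exceeds any prescribed constant multiple of $\Delta Wq^4$.

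*Centring.* Spend $\lceil C_4q^3\rceil$ blocks at each node of $\mathscr X_{j_0}$. Except with probability $2We^{-q}$, all the resulting averages are within $(C_4\Delta q^2/2)^{-1/2}$ of the values of $f$. Choose $\hat f$, in a countable dense subset of $\mathscr F$, within twice this distance of all the averages, and put $h=\sqrt\Delta\,(f-\hat f)$. By (2) and (10), if $C_2$ and $C_4$ are large,

$$\Sigma\|h\|_\infty^2\leq1.$$

We condition on a first phase for which this holds. By (3), $\|h\|_s+\|h^2\|_s\leq C\sqrt\Delta$. If $y$ is a block of length $\Delta\ell$ at $x$, then $(y-\Delta\ell\hat f(x))/\sqrt\Delta$ is a block of length $\ell$ for $h$, and conversely.

*Filling $K$ reservoirs.* The coordinates of a reservoir are independent. The two with index $(j_0,z)$, multiplied by $C_1$, should have law $\mathrm N(\Sigma(h(z),-h(z)^2/2),\Sigma I_2)$. Produce them by Lemma 5. Always make all $q$ attempts, with $\lceil3\Sigma\rceil$ blocks for each, so that the list of remaining blocks is deterministic.

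Draw all the coordinates with $j>j_0$ from $\mathrm N(0,\sigma^2)$, without observing anything. By (5) and (10), omitting their means in all $K$ reservoirs causes an error at most

$$C\sigma\big(K\Delta\,2^{-j_0(2s-d)}\big)^{1/2}\leq\varepsilon/2.$$

Up to this error and a negligible one, we may assume that we hold $K$ independent reservoirs. The time used so far is at most $C\Delta Wq^4\leq r/2$.

*Halving.* Take further blocks from the list until their total length $n'$, in the original units, is at least $n+1$. There are at most $n+2$ of them. Connect $K$ copies of the rule of Proposition 2 in series, each with its own reservoir. The first copy uses these blocks, and each later copy obtains its blocks by requests to the preceding one. The last copy delivers blocks short enough for Lemma 1, by which we imitate $X$.

For each copy, the later copies together with $X$ form a requester of the kind allowed in Proposition 2. By induction on the copies, all answers in the corrected system have exactly the right conditional laws. There are at most $(n+2)2^K$ repayments in all, so the corrections have a negligible effect. This proves (i).

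The part of $V'$ outside these working blocks contributes at most $n+r-n'$ to the difference of the costs. Lemma 1 contributes at most $n'-n+1$. Since $|c(g)|\leq C\sqrt W$, the $K$ copies contribute at most $CK\Delta\sigma\sqrt{qW}\leq r/2$, except with negligible probability. This proves (ii). □

We now compare clocks of essentially the same length.

**Theorem 2.** *Let $s>0$ and $0\leq\alpha<1$. The following assertions hold as $n\to\infty$:*

(i) *Suppose that $\alpha<\alpha^*$, which requires $s>d/2$. Let $V^n$ and $\tilde V^n$ be clocks with lengths $n+o(n^\kappa)$, the jumps of $\tilde V^n$ being $O(n^\alpha)$. Then $\delta(\tilde V^n,V^n)\to0$.*

(ii) *Suppose that $\alpha>\alpha^*$. Let $V^n$ be the Wiener clock of length $n$, and let $\tilde V^n$ consist of jumps of size at least $n^\alpha$, with total length at most $n+n^\kappa$. Then $\delta(\tilde V^n,V^n)\to1$. The same holds with $n+n^\gamma$ in place of $n+n^\kappa$, for any $\gamma\in[\kappa,1[$ such that $\gamma(1-d/(2s))<\alpha$.*

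**Proof.** For (i), apply Theorem 1 with $\Delta=Cn^\alpha$ and $\varepsilon=1/\log n$. Since $2s\alpha/(2s-d)<\kappa$, the right side of (9) is $o(n^\kappa)$. So $\tilde V^n$ imitates, with error tending to zero, every clock of a certain length $n_1=n+o(n^\kappa)$. In particular it imitates $M$ equal blocks of total length $n_1$, however large $M$ is. By Proposition 1 these imitate $M$ equal blocks of total length $\max(n_1,V_1^n+1)$, with error $o(n^{\kappa-1})\,n^{b/2}=o(1)$. Lemma 1 completes the proof of (i).

For (ii), choose $\gamma'\in\,]\gamma,1[$ with $\gamma'(1-d/(2s))<\alpha$, and put

$$r=n^{\gamma'},\qquad k=\big\lfloor(r/\log^2n)^{d/(2s)}\big\rfloor,\qquad a^2=\frac{\log n}r,\qquad D=\big\lfloor n^b/\log^2n\big\rfloor.$$

Then

$$rn^{-\alpha}=o(k),\qquad D(r/n)^2\to\infty.\tag{11}$$

We set two tasks, which the Wiener scheme can perform together and $\tilde V^n$ cannot. The first follows the idea of the sign-guessing examples of Brown and Zhang (1998).

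Fix a smooth bump with values in $[0,1]$, equal to one at its centre. Place $k$ disjoint copies, of width of order $k^{-1/d}$, in the left half of the cube. Place $D$ disjoint copies, of width of order $D^{-1/d}$, in the right half. Let $f$ have coefficients $a\epsilon_j$ on the left bumps, with fair signs $\epsilon_j$, and coefficients $\theta_j\sim\mathrm N(0,D/n)$ on the right bumps, all independent. Then

$$\|f\|_s\leq C\big(ak^{s/d}+D^{s/d}\max_j|\theta_j|\big)\to0$$

in probability, so $f\in\mathscr F$ with probability tending to one. The tasks are to produce signs $\hat\epsilon_j$ and numbers $\hat\theta_j$ such that

$$\sum_{j\leq k}\hat\epsilon_j\epsilon_j\geq\tfrac12\sqrt{k\log n},\qquad \frac nD\sum_{j\leq D}(\hat\theta_j-\theta_j)^2\leq\frac D{2-3r/(2n)}.\tag{12}$$

In the Wiener scheme, spend time $r/k$ at each left centre and $(n-r)/D$ at each right centre. On the left, use the signs of the observations. The first sum in (12) then has mean asymptotic to $(2k\log n/\pi)^{1/2}$ and variance at most $k$. On the right, use posterior means. The second expression then has the law of $\chi_D^2/(2-r/n)$. Its mean is below the threshold by at least $Dr/(8n)$, and its variance is at most $2D$. By (11), both tasks are performed with probability tending to one.

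Now consider any design and any decision rule for $\tilde V^n$. Each level meets at most one bump, so the likelihood factorizes and the coefficients are independent given the data. Let $\mathscr E$ be the event that the time spent in the left half is at most $3r$.

Let $\mu_j$ be the posterior mean of $\epsilon_j$. While a Brownian observation with drift $\pm a'$, $|a'|\leq a$, is made on this bump, the filtering equation gives $\mathrm d\langle\mu_j\rangle=a'^2(1-\mu_j^2)^2\,\mathrm dt$. So a block of length $\ell$ on the left increases $\sum\mu_j^2$ by at most $a^2\ell$ in conditional mean. Stop before the first block which would bring the time on the left above $3r$. This gives

$$E\Big[1_{\mathscr E}\sum_j\mu_j^2\Big]\leq3a^2r=3\log n.$$

On $\mathscr E$ at most $3rn^{-\alpha}$ of the $\mu_j$ are nonzero. By the Cauchy–Schwarz inequality and (11), $1_{\mathscr E}\sum|\mu_j|=o_P(\sqrt{k\log n})$. Given the data and the decisions, $\sum\hat\epsilon_j\epsilon_j$ has mean at most $\sum|\mu_j|$ and variance at most $k$. Thus the probability that $\mathscr E$ occurs and the first task is performed tends to zero.

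Outside $\mathscr E$, the time spent on the right is at most $n-2r$. Given the data, the variables $(n/D)^{1/2}\theta_j$ are independent Gaussians with variances $v_j=(1+DT_j/n)^{-1}$, where $T_j\geq0$ and $\sum T_j\leq n-2r$. By convexity, $\sum v_j\geq D/(2-2r/n)$, which exceeds the threshold in (12) by at least $Dr/(8n)$. Among balls of given radius, a Gaussian law gives the greatest mass to the one centred at its mean (Anderson, 1955). By Chebyshev's inequality, the conditional probability of performing the second task is therefore at most $2D(8n/(Dr))^2$, which tends to zero.

So the probability of (12) tends to zero uniformly over all procedures for $\tilde V^n$. An imitation with error $\varepsilon$ would make it at least $1-\varepsilon-o(1)$. This proves (ii). □

Finally, let $\mathscr D_n$ be the scheme in which $n$ levels $x_i\in[0,1]^d$ are chosen sequentially, with randomization allowed, and the $i$th response has conditional law $Q_{f(x_i)}$.

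**Theorem 3.** *Assume* (R), *$s>d/2$ and $0\leq\alpha<\alpha^*$. Let $V^n$ be clocks of length $n$ with jumps $O(n^\alpha)$, for instance the Wiener clocks. Then $\delta(V^n,\mathscr D_n)\to0$ and $\delta(\mathscr D_n,V^n)\to0$.*

**Proof.** All estimates below are uniform in $f$ and in the design. Since $b<1/2$, we have $(1+b)/2<3/4<\kappa$. By Theorem 2(i) it suffices to prove that, with errors tending to zero:

(a) the Wiener scheme of length $n+n^{3/4}$ imitates $\mathscr D_n$;

(b) $\mathscr D_n$ imitates $M=\lfloor2(n-n^{3/4})\rfloor$ blocks of length $1/2$.

In both cases, first share at most $\sqrt n$ units of time, or responses, equally among the nodes of a grid $\mathscr X_j$ with size of order $n^{1/8}$. By Chebyshev's inequality, the averages of the observations, or of the statistic $T$, are all within $n^{-1/16}$ of their means with probability tending to one. By (2) and (R) we obtain $\hat f\in\mathscr F$ with $\|f-\hat f\|_\infty\leq n^{-\beta}$, for a constant $\beta>0$. We condition on a first phase for which this holds, and use Lemma 3 with $\mathscr F_0=\{g\in\mathscr F:\|g-\hat f\|_\infty\leq n^{-\beta}\}$.

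The predictions $u_i$ are computed from the answers already delivered. In case (a) we take $\eta=1$ and $\xi_i=(T(y_i)-E_{u_i}T)/(2\|T\|_\infty)$, and in case (b) we take $\eta=1/2$. When the answers have their correct laws, Lemma 3 gives

$$E\sum e_i^4\to0,\qquad E\sum|e_i|\leq Cn^{(1+b)/2}=o(n^{3/4}).\tag{13}$$

For (a), answer a request at $x_i$ by observing a $u_i$-piece at $x_i$ and converting it into a response. Ignore the time limit for the moment. Compare this procedure with the one which draws correct responses and converts them into pieces. By Lemma 2, Lemma 6(ii) and (13), the distance between their laws tends to zero. In particular $\sum|e_i|=o_P(n^{3/4})$ in the actual procedure too. By Lemma 6(i) and the martingale variance bound, the pieces have total duration $n+O_P(\sqrt n)+O(\sum|e_i|)$. So the time limit is respected with probability tending to one.

For (b), round the requests to $\mathscr X_J$, with $J=\lceil C\log n\rceil$, at a negligible error. Put $h=f-\hat f$ and $j_0=0$. For $g=h$ and $g=h^2$, (2) gives

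$$|c_{j,z}(g)|\leq C(j+1)\min(n^{-\beta},2^{-js}).$$

Since $2s>d$, it follows that $|\vartheta|\leq Cn^{-2\beta'}$ for some $\beta'\in\,]0,1/2]$. Take $\sigma=n^{\beta'}$ and $q=\lceil\log^2n\rceil$. Then $\|\rho-\rho_h\|\leq\sigma|\vartheta|\to0$, so a vector drawn from $\rho$ can serve as a reservoir.

Suppose first that true pieces are available. Answer a request at $x$ by withdrawing a block of length $1/2$ and adding $\hat f(x)/2$ to it. The remainder $Z$ has law $\Gamma_h$, where $A\Gamma=\rho$ and $A$ is the law of the record under $h=0$. With probability $\lambda(Z)$, to be specified, draw a $u_i$-piece at $x$ and add $\zeta_\tau$ to $Z$, where

$$\zeta_t=\big((Y_t-\hat f(x)t)\phi(x),\,t\phi(x)\big).$$

Under $h=0$, let $F$ be the law of $\zeta_\tau$, and put

$$G=E\int_0^\tau1\{\zeta_t\in\cdot\}\,\mathrm dt,\qquad G_1=2E\int_0^{1/2}1\{\zeta_t\in\cdot\}\,\mathrm dt.$$

By Girsanov's theorem, $F^h$, $G^h$ and $G_1^h$ are the same objects under $h$. Let $\Psi$ be the characteristic exponent of the Lévy process $\zeta$ under $h$. Dynkin's formula gives, for Fourier transforms,

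$$\widehat{F^h}-1=\Psi\,\widehat{G^h},\qquad \widehat{A^h}-1=\tfrac12\Psi\,\widehat{G_1^h}.$$

Hence

$$(F^h-1)G_1^h=2(A^h-1)G^h.\tag{14}$$

Let $G_0$ be the restriction of $G$ to the ball of radius $\sqrt\sigma$, and take $\lambda$ from Lemma 4. By Lemma 6(i), $\|G^h-G_0^h\|\leq Cn^{-2}$ and $\|G^h\|=1+O(n^{-\beta})$. Since $q^2/\sigma\to0$, both $G_0^h$ and $G_1^h$ are small for large $n$. The new vector has law $\Gamma_h+(F^h-1)(\lambda\cdot\Gamma_h)$. By (6) and (14), this is within $Cn^{-2}$ of $A^h\Gamma_h=\rho_h$. Thus, after corrections of total probability $O(1/n)$, all answers are exact and (13) holds.

We count the pieces. By the identity behind (7), with $g=1$, their total duration is $M/2+O_P(\sigma)$. By Lemma 6(i), (13) and the martingale variance bound, their number differs from their total duration by $o_P(n^{3/4})$. So it is at most $n-\sqrt n$ with probability tending to one.

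Finally, replace each true piece by one produced from a response. At most one piece is drawn at each step. By Lemma 2, Lemma 6(ii) and (13), this changes the law of the whole corrected procedure, including the number of pieces and the moves made by corrections, by $o(1)$. Removing the corrections and stopping if the responses run out proves (b). □

**Remark.** (a) Taking $\alpha^*<\alpha<1-d/(2s)$ in Theorem 2(ii) shows that the power of $\Delta$ in (9) cannot be lowered. In this range the extra time needed to imitate the Wiener scheme is $n^{2s\alpha/(2s-d)+o(1)}$. As $\alpha$ crosses $\alpha^*$, it therefore passes from zero to more than $n^\kappa$.

(b) For the uniform design alone, interpolation from $n/\Delta$ points, as in Reiß (2008), suggests the threshold $1-d/(2s)$. The true threshold is smaller because a design may spread a short, but statistically valuable, time over a large region.

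(c) We have not treated the critical case $\alpha=\alpha^*$, unbounded sets of levels, or cohorts of non-Gaussian responses. For bounded jumps and fixed $\varepsilon$, Theorem 1(ii) preserves costs up to a power of $\log n$. This is enough for costs of polynomial order, but not for the constant in the logarithmic cost of Lai and Robbins (1979) and Le Breton (1994).
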